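# An Onsager-Type Threshold for Model Predictive Path Integral Control with a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether iterations can replace samples in Model Predictive Path Integral Control (MPPI). We fix the number of samples $N\ge2$, run the iteration for a long time, and let the sampling variance tend to zero. The outcome depends on the regularity of the objective $f$, with a sharp threshold at the Hölder exponent $1/3$. Above the threshold, and under a growth condition, the law of the iterates approaches the Gibbs measure proportional to $e^{-2(N-1)\alpha f}$ from every initial guess, where $\alpha$ is the inverse temperature. Two samples per step therefore suffice for global optimisation. At the threshold this is false. For a Weierstrass-type objective we compute an additional term in the long-run law, and we show that lowering the temperature drives the iterates away from the unique global minimiser. With an extra logarithmic factor of roughness, one objective misleads MPPI for every sample size and every temperature.

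## 1 Introduction

MPPI updates a candidate solution by drawing $N$ Gaussian perturbations and averaging them with weights $e^{-\alpha f}$ (Williams et al., 2018). Fiedler and Borghi (2026) proved that this iteration finds a unique, well-separated global minimiser semi-globally. Their theorem needs almost no regularity: the objective only has to be measurable, and upper semicontinuous at the minimiser. The price is a sample size that grows with the accuracy, the initial distance and the number of iterations.

They also point out that the sampled iteration is a Markov chain. This suggests a second route to the minimiser: keep $N$ fixed, take a small sampling variance, and let the sampling noise carry the chain out of local minima. *Does this route also work without regularity?*

We show that it works for Hölder exponents above $1/3$ and fails at $1/3$. The failure is not a matter of slow mixing. Oscillations of arbitrarily small amplitude create a systematic drift, and the chain settles in the wrong place.

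**Related Work.** Fornasier et al. (2026) proved convergence of mean-field MPPI, or Consensus Hopping, to the global minimiser. Finite-sample guarantees for non-convex objectives are due to Haug (2026), Fiedler and Borghi (2026) and Lei et al. (2026). These works treat sampling as an error and take $N$ large. The mean-field step is a gradient step on a smoothed objective (Fazlyab et al., 2026), and Yi et al. (2026) obtain global convergence from the effect of this smoothing.

The idea that a finite population under selection behaves like a Langevin diffusion is classical. Lande (1976) derived a stationary law proportional to the $2N$-th power of the mean fitness, and we claim no novelty for this picture when $f$ is smooth. Discretised diffusions have been analysed for Hölder and discontinuous drifts (Li et al., 2023; Johnston and Sabanis, 2023). In one dimension and on finite time intervals, they have also been analysed for potentials of Hölder exponent above $1/2$ (Chaparro Jáquez et al., 2023). Rough targets change the optimal scaling of Metropolis chains (Vogrinc and Kendall, 2019), but there the invariant law is exact by construction.

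Our threshold has the same origin as Onsager's threshold for energy conservation in the Euler equations: a flux that is cubic in the increments (Eyink, 1994; Constantin et al., 1994). From that theory we borrow the little-$o$ endpoint condition and the use of lacunary series for sharpness (Cheskidov et al., 2008). The drift itself is a ratchet effect (Reimann, 2002). To our knowledge, no such threshold was known for MPPI.

**Contributions.** *First*, we prove a quantitative Gibbs limit for every $N\ge2$, in every dimension, when the modulus of continuity of $f$ is $o(t^{1/3})$. *Second*, we deduce global convergence with a sample size that is independent of the accuracy, the initial guess and the horizon. *Third*, we show that $o(t^{1/3})$ cannot be replaced by $O(t^{1/3})$, and we identify the long-run law in the counterexample.

**Outline.** Section 2 describes the setting. Sections 3 and 4 state the positive and negative results, and Section 5 concludes. All proofs are in the supplementary material.

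## 2 MPPI with a Fixed Number of Samples

Let $f:\mathbb R^d\to\mathbb R$, $N\ge2$ and $\alpha,\sigma>0$. Given $\hat x_k$, the *MPPI iteration* draws fresh independent samples $X_1,\dots,X_N\sim\mathcal N(\hat x_k,\sigma^2I)$ and sets
$$\hat x_{k+1}=\frac{\sum_{i=1}^N e^{-\alpha f(X_i)}X_i}{\sum_{i=1}^N e^{-\alpha f(X_i)}}.$$

**Assumption 1 (Objective function).**

- (A1) $f$ is uniformly continuous, with modulus $\omega(t):=\sup_{|x-x'|\le t}|f(x)-f(x')|$.
- (A2) $f-f_0$ is bounded for some convex $f_0$ with $f_0(x)\to\infty$ as $|x|\to\infty$.

Such an $f$ may have infinitely many local minima and be nowhere differentiable. If its global minimiser is unique, it also satisfies Assumption 1 of Fiedler and Borghi (2026).

We define the *effective inverse temperature* and the associated Gibbs density by
$$\beta:=2(N-1)\alpha,\qquad \mu_\beta(x)\propto e^{-\beta f(x)}.$$
The distance $d_{\rm BL}$ between two laws is the largest difference of expectations over $1$-Lipschitz functions bounded by $1$.

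## 3 Global Convergence above the Threshold

The following example explains both the value of $\beta$ and the exponent $1/3$.

**Example 1.** Let $d=1$ and let $f$ be linear with $\alpha\sigma f'=s$. In units of $\sigma$, one step has mean $-\frac{N-1}{N}(s-s^3/N)+O(s^5)$ and variance $\frac1N(1+2\frac{N-1}{N}s^2)+O(s^4)$. A diffusion with these coefficients corresponds to a potential of slope
$$-2\,\frac{\text{mean}}{\text{variance}}=2(N-1)\Big(s-\big(2-\tfrac1N\big)s^3\Big)+O(s^5).$$

The linear term gives $\beta f$, and the cubic term says that steep slopes are undercounted. For an $H$-Hölder function, $s$ can be of order $\sigma^H$. Over a unit distance, the cubic errors could then add up to $\sigma^{3H-1}$. This is only a heuristic, since a rough function is not approximately linear at any scale. In particular, there are quadratic errors, which would put the threshold at $1/2$ if they accumulated. Our first result shows that they do not.

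**Theorem 1.** *Let $f$ satisfy Assumption 1, and let $N\ge2$ and $\alpha>0$. There are $c,C>0$, depending only on $f,N,\alpha$, with the following property. If $\sigma\in(0,1]$ and $\omega(\sigma)+\omega(\sigma)^3/\sigma\le c$, then for all $\hat x_0\in\mathbb R^d$ and $k\ge1$,*
$$d_{\rm BL}\big(\mathrm{Law}(\hat x_k),\mu_\beta\big)\le C\Big(\omega(\sigma)+\frac{\omega(\sigma)^3}{\sigma}\Big)+C\sigma^{-d/2}e^{\beta f(\hat x_0)/2}e^{-c\sigma^2k}.$$

If $\omega(t)=O(t^H)$ as $t\to0$ with $H>1/3$, the long-run error is $O(\sigma^{\min\{H,\,3H-1\}})$. Since $\mu_\beta$ concentrates at the minimiser for large $\beta$, we obtain global convergence.

**Corollary 2.** *Let $f$ satisfy Assumption 1 with $\omega(t)=o(t^{1/3})$ as $t\to0$, and let $x_*$ be its unique global minimiser. For all $\epsilon,\delta\in(0,1)$ there is $\beta_0$ with the following property. Whenever $2(N-1)\alpha\ge\beta_0$, there are $\sigma_0,C>0$ such that for all $\sigma\le\sigma_0$ and $\hat x_0\in\mathbb R^d$,*
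$$\mathbb P(|\hat x_k-x_*|\le\epsilon)\ge1-\delta\qquad\text{for every }k\ge C\sigma^{-2}\big(\log(1/\sigma)+f(\hat x_0)-f(x_*)\big).$$

One may take $N=2$ and a low temperature, or any temperature and a larger $N$. The initial guess affects only the number of iterations.

## 4 Failure at the Threshold

For $A>0$ and $\gamma\ge0$, define
$$W(t):=A\sum_{n\ge1}n^\gamma2^{-n/3}\sin(2^nt),\qquad f(x):=|x-x_*|-W(|x_1|).\tag{1}$$
Here $x_1$ is the first coordinate of $x$, and $x_*$ is any point whose first coordinate is a positive maximiser of $W$. Since $W$ is periodic, this coordinate can be arbitrarily large.

We have $f(x)\ge f(x_*)+|x-x_*|$, so $x_*$ is the unique global minimiser. Assumption 1 holds with $\omega(t)=O(t^{1/3}\log^\gamma(1/t))$, see (13). For small $A$, the objective is uniformly close to the convex function $|x-x_*|$.

**Theorem 3.** *Let $f$ be given by (1), let $N\ge2$ and $\alpha>0$, and set $\ell_\sigma:=\log_2(1/\sigma)$. There are a constant $C$ and numbers $\Lambda_\sigma$ such that, for all sufficiently small $\sigma$ and all $\hat x_0$,*
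$$\limsup_{k\to\infty}d_{\rm BL}\big(\mathrm{Law}(\hat x_k),\mu_{\beta,\Lambda_\sigma}\big)\le C\sigma^{1/3}\ell_\sigma^{4\gamma},\qquad\text{where }\ \mu_{\beta,\Lambda}(x)\propto e^{-\beta f(x)-\Lambda|x_1|}.$$
*As $\sigma\to0$,*
$$\Lambda_\sigma=2^{-1/3}N(\alpha A)^3\,\ell_\sigma^{3\gamma}\,\big(\Theta_N(\sigma)+o(1)\big),\tag{2}$$
*where $\Theta_N$ is the explicit bounded function of Lemma 9. It satisfies $\Theta_N(2\sigma)=\Theta_N(\sigma)\ge\frac{N-1}{7N}$.*

Thus MPPI sees a penalty $\Lambda_\sigma|x_1|$ that is not part of the objective. This penalty grows like $\alpha^3$, whereas $\beta$ grows only like $\alpha$.

**Corollary 4.** *Let $f$ be given by (1), let $N\ge2$, $\epsilon>0$ and $\hat x_0\in\mathbb R^d$, and set $p(\alpha,\sigma):=\limsup_{k\to\infty}\mathbb P(|\hat x_{k,1}|>\epsilon)$.*

1. *If $\gamma=0$, so that $f$ is $1/3$-Hölder on small scales, then $\lim_{\alpha\to\infty}\limsup_{\sigma\to0}p(\alpha,\sigma)=0$.*
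2. *If $\gamma>0$, then $\lim_{\sigma\to0}p(\alpha,\sigma)=0$ for every $\alpha>0$.*

*In particular, for $H\in(0,1]$, Corollary 2 is true with the hypothesis $\omega(t)=O(t^H)$ if and only if $H>1/3$.*

For $d=1$, the iterates therefore concentrate at $0$, even when they start at $x_*$. This is consistent with Fiedler and Borghi (2026), whose theorems apply to (1). They fix $\sigma$ and the horizon before choosing $\alpha$ and $N$, and Corollary 4 shows that the order of these choices matters.

## 5 Conclusion

With a fixed number of samples and a vanishing sampling variance, MPPI is a global optimisation method for Hölder exponents above $1/3$, and this exponent is sharp. The mean-field theory has no such restriction.

Our constants can be exponentially large in $\beta$, so we do not claim a saving in the total number of evaluations. Assumption 1 also restricts $f$ to linear growth. We have not treated faster growth, discontinuous penalties, or limits in which $N$ and $\alpha$ vary with $\sigma$. It would be particularly interesting to know how fast $N$ must grow to remove the anomalous drift below the threshold.

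## A Supplementary Material

**Notation.** We set $a:=1-1/N$ and $\tau:=1/(2N)$. Let $G_t$ denote convolution with $\mathcal N(0,tI)$. We write $S:=G_\tau$, with kernel $\phi$, and $G:=S^2$. The operator $\mathcal K:=\frac12\int_0^{1/N}G_t\,dt$ satisfies $G-I=\mathcal K\Delta$. Its inverse $L$ has the Fourier symbol $|\zeta|^2/(1-e^{-|\zeta|^2/(2N)})$, which is $|\zeta|^2$ plus an even Schwartz function.

A *test function* is bounded with bounded derivatives of all orders. For a probability density $m$ we write $m(u):=\int um$. For continuous $g$, let
$$[g]:=\sup_{y,z}\frac{|g(y)-g(z)|}{1+|y-z|}.$$
The constants $c,C$ may change from line to line. They never depend on $\sigma$, $k$ or $\hat x_0$.

The Poincaré constant of $m$ is the least $M$ with $\mathrm{Var}_m(u)\le M\,m(|\nabla u|^2)$ for all $u$. We use two known facts.

- (P1) For a log-concave density, the Poincaré constant is at most a universal multiple of the second moment (Bobkov, 1999).
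- (P2) Multiplying a density by $e^{b}$ and normalising increases its Poincaré constant by at most the factor $e^{\sup b-\inf b}$ (Holley and Stroock, 1987).

### A.1 The Transition Kernel and its Flux

We work with $\hat x_k/\sigma$, which is the MPPI iteration with unit covariance and weights $e^{-g}$, where $g(y):=\alpha f(\sigma y)$.

Let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors with mean $\bar Z$. Put $U_i:=Z_i-\bar Z$ and $|U|:=\max_i|U_i|$, and define
$$D(z):=\frac{\sum_ie^{-g(z+U_i)}U_i}{\sum_ie^{-g(z+U_i)}},\qquad Qu(z):=\mathbb E\,u(z+D(z)).$$
One step leads from $y$ to $z+D(z)$ with $z=y+\bar Z$. Since $\bar Z$ is independent of $(U_i)$, the transition operator is $GQ$. We study the Markov operator $P:=SQS$, which satisfies
$$(GQ)^{k+1}=SP^kSQ.\tag{3}$$

Clearly $|D|\le|U|$. Let $I$ be an index drawn according to the MPPI weights. The derivative of $D(z)$ with respect to $g$ in directions $h_1,\dots,h_l$ is $(-1)^l$ times the joint cumulant of $U_I,h_1(z+U_I),\dots,h_l(z+U_I)$. Hence
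$$|\partial_{h_1}\cdots\partial_{h_l}D(z)|\le C_l(1+|U|)^{l+1}[h_1]\cdots[h_l].\tag{4}$$
Since $D=0$ for $g=0$, it follows that $|D|\le C(1+|U|)^2[g]$. Moreover, for $t\in[0,1]$, every derivative of $\phi$ at $y-z-tD$ is bounded by $Ce^{|U|-|y-z|}$. Therefore
$$r(z,y):=\mathbb E\int_0^1D(z)\,\phi(y-z-tD(z))\,dt\qquad\text{satisfies}\qquad|r(z,y)|\le C[g]e^{-|y-z|}.\tag{5}$$

By the fundamental theorem of calculus, $(Q-I)S\psi(z)=\int r(z,y)\cdot\nabla\psi(y)\,dy$ for test functions $\psi$. Let $m\propto e^{-V}$ with $\|\nabla V\|_\infty\le\frac12$. We define its *normalised flux* by
$$j[g,V](y):=\frac1{m(y)}\Big(-\mathcal K\nabla m(y)+\int Sm(z)\,r(z,y)\,dz\Big).\tag{6}$$
If $m$ is a probability density, the identity $P-I=\mathcal K\Delta+S(Q-I)S$ gives
$$m(P\psi-\psi)=m\big(j[g,V]\cdot\nabla\psi\big).\tag{7}$$
We will construct $V$ with a small flux, and then show that the chain approaches $m$.

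### A.2 Expansion of the Flux

A *local form of degree $l$* is a map
$$F[g](y)=\int\prod_{i=1}^l\big(g(y+p_i)-g(y+p_i')\big)\,\nu(dp,dp'),$$
where $\nu$ is a scalar- or vector-valued measure whose total variation has finite moments of all orders. It satisfies $\|F[g]\|_\infty\le C[g]^l$.

We call $F$ *smooth* if all its derivatives in $y$ are again local forms. We call it *odd* if $F[\check g](-y)=-F[g](y)$, where $\check g(y):=g(-y)$. Products of local forms are local forms. Convolution with a Schwartz function produces a smooth form, and $L$ preserves smooth forms and oddness.

**Lemma 5 (Taylor expansion).**

1. *Let $\nabla V_1,\nabla V_2,\nabla V_3$ be smooth odd local forms in $g$ of degrees $1,2,3$, possibly zero. There are smooth odd local forms $j_l$ of degree $l$ such that, for $[g]\le c$,*
$$\big\|j[g,V_1+V_2+V_3]-j_1-j_2-j_3\big\|_\infty\le C[g]^4.$$
*The form $j_l-\mathcal K\nabla V_l$ does not involve $V_i$ for $i\ge l$, and $j_1=\mathcal K\nabla V_1-a\nabla SG_ag$.*
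2. *If $[g]+\|\nabla V\|_\infty\le\eta\le\frac14$ and $[\tilde g]+\|\nabla\tilde V\|_\infty\le\tilde\eta\le\frac14$, then*
$$\big\|j[g+\tilde g,V+\tilde V]-j[g,V]-j[\tilde g,\tilde V]\big\|_\infty\le C\eta\tilde\eta.$$

*Proof.* Write (6) as
$$j(y)=\mathcal K\big(e^{V(y)-V}\nabla V\big)(y)+\iint\phi(z-x)\,e^{V(y)-V(x)}\,r(z,y)\,dx\,dz.$$
By (4), the bound on the derivatives of $\phi$, and $|V(y)-V(x)|\le\frac12|y-x|$, we may differentiate under the integrals with respect to $(g,V)$ any number of times. The derivative in directions $(h_i,\tilde V_i)$ is bounded by $C\prod_i([h_i]+\|\nabla\tilde V_i\|_\infty)$, uniformly in $y$. Since $j[0,0]=0$, the bound on the mixed second derivative gives part 2.

For part 1, let $j_l$ be the Taylor coefficients of $\lambda\mapsto j[\lambda g,\sum_l\lambda^lV_l]$ at $0$. The bound on the remainder follows from the previous paragraph.

At $\lambda=0$ we have $D=0$ and the weights are uniform. The $l$-th derivative of $D(z)$ is then a homogeneous polynomial of degree $l$ in the differences $g(z+U_i)-g(z+U_{i'})$, with coefficients linear in $U$. Also,
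$$V_l(y)-V_l(x)=\int_0^1(y-x)\cdot\nabla V_l(x+t(y-x))\,dt.$$
Thus $j_l$ is an integral of products of local forms and increments of $g$ against weights with Gaussian tails, so it is a local form. A derivative in $y$ falls either on some $V_i$ or on a Gaussian kernel, so $j_l$ is smooth.

Oddness follows from $j[\check g,\check V](-y)=-j[g,V](y)$, which holds because $(U_i)$ and $(-U_i)$ have the same law. At order $\lambda^l$, the potential $V_l$ occurs only in the term $\mathcal K\nabla V_l$. Finally, $U_1\sim\mathcal N(0,aI)$, so the first-order term of $\mathbb ED(z)$ is $-\mathbb E[U_1g(z+U_1)]=-a\nabla G_ag(z)$. This gives $j_1$. ∎

From now on we take
$$V_1[g]:=aLSG_ag,$$
so that $j_1=0$. This is the convolution of $g$ with an even Schwartz function of integral $2Na$. Hence $\nabla V_1$ is a smooth odd local form, and
$$\|V_1[g]-2(N-1)g\|_\infty\le C[g].\tag{8}$$

The next lemma is the reason why the quadratic errors do not accumulate.

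**Lemma 6 (Odd quadratic forms are divergences).** *Let $F$ be an odd $\mathbb R^d$-valued local form of degree two. Then $F[g]=\operatorname{div}\Xi$ in the sense of distributions, for a matrix field with $\|\Xi\|_\infty\le C[g]^2$.*

*Proof.* Put $h_{p,p'}(y):=(g(y+p)-g(y+p'))^2$. The identity
$$2(s_1-s_2)(s_3-s_4)=(s_1-s_4)^2+(s_2-s_3)^2-(s_1-s_3)^2-(s_2-s_4)^2$$
shows that $F[g](y)=\int h_{p,p'}(y)\,\nu(dp,dp')$ for some $\nu$ with finite moments of all orders. Then $F[\check g](-y)=\int h_{p,p'}(y-p-p')\,d\nu$. By oddness,
$$F[g](y)=\frac12\int\big(h_{p,p'}(y)-h_{p,p'}(y-p-p')\big)\,d\nu.$$
The integrand is the divergence of $(p+p')\int_0^1h_{p,p'}(y-t(p+p'))\,dt$. This field is bounded by $|p+p'|(1+|p-p'|)^2[g]^2$, which is integrable with respect to $|\nu|$. ∎

### A.3 From a Small Flux to Convergence

**Proposition 7 (Stability).** *Let $M\ge1$, $\eta,\varepsilon>0$ and $0<\sigma\le M\eta$. Let $\mu$ be a positive probability density with Poincaré constant at most $M$. Suppose that $V\in C^1$ satisfies the following.*

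1. *$[g]+\|\nabla V\|_\infty\le M\eta$, and the oscillation of $V+\log\mu(\sigma\,\cdot)$ is at most $M\eta$.*
2. *$j[g,V]=\operatorname{div}\Xi+\xi$, where $\eta\|\Xi\|_\infty+\|\xi\|_\infty\le\varepsilon\sigma$.*

*There are $c,C>0$, depending only on $M,N,d$, such that if $\eta,\varepsilon\le c$, then for all $k\ge1$,*
$$d_{\rm BL}(\mathrm{Law}(\hat x_k),\mu)\le C(\eta+\varepsilon)+C\big(\sigma^d\mu(\hat x_0)\big)^{-1/2}e^{-c\sigma^2k}.$$

*Proof.* Let $m\propto e^{-V}$ be normalised, and let $\|\cdot\|$ be the norm of $L^2(m)$. The density $m$ is within a factor $e^{\pm M\eta}$ of $\sigma^d\mu(\sigma\,\cdot)$. By (P2), $\mathrm{Var}_m(u)\le C\sigma^{-2}\|\nabla u\|^2$. For a test function $u$, put
$$\mathcal D(u):=\|\nabla u\|^2+\eta^{-2}\|\nabla^2u\|^2.$$

*Step 1: Mean and variance.* Integration by parts in (7) gives
$$|m(P\psi-\psi)|\le C\varepsilon\sigma\,m\big(|\nabla\psi|+\eta^{-1}|\nabla^2\psi|\big).$$
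For $\psi=u$ this yields
$$|m(Pu)-m(u)|\le C\varepsilon\sigma\,\mathcal D(u)^{1/2}.\tag{9}$$
For $\psi=(u-m(u))^2$, the right-hand side is at most
$$C\varepsilon\big(\sigma\,\mathrm{Var}_m(u)^{1/2}\mathcal D(u)^{1/2}+\sigma\eta^{-1}\|\nabla u\|^2\big)\le C\varepsilon\,\mathcal D(u).$$

Bessel's inequality in Gaussian space gives $(G_tv)^2+t|\nabla G_tv|^2\le G_t(v^2)$. With Jensen's inequality, it follows that $(Pv)^2+\tau|\nabla Pv|^2\le P(v^2)$. We take $v=u-m(u)$ and integrate against $m$ to obtain
$$\mathrm{Var}_m(Pu)+\tau\|\nabla Pu\|^2\le\mathrm{Var}_m(u)+C\varepsilon\,\mathcal D(u).\tag{10}$$

*Step 2: Derivatives.* Write $P=G+R$ with $R:=S(Q-I)S$. Since $|\nabla V|\le\frac12$, any kernel bounded by $Ce^{-|y-z|}$ defines an operator of norm at most $C$ on $L^2(m)$. Hence (5) implies
$$\|Ru\|+\|\nabla Ru\|+\|\nabla^2Ru\|\le C\eta\|\nabla u\|.$$
Next, Bessel's inequality and $|\mathcal K\nabla m|\le C\eta m$ give
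$$\begin{aligned}\|\nabla Gu\|^2+2\tau\|\nabla^2Gu\|^2&\le m(G|\nabla u|^2)=\|\nabla u\|^2-\int\mathcal K\nabla m\cdot\nabla|\nabla u|^2\\&\le\|\nabla u\|^2+C\eta\|\nabla u\|\|\nabla^2u\|.\end{aligned}$$
For the cross term we integrate by parts:
$$m(\nabla Gu\cdot\nabla Ru)=-m\big((G\Delta u-\nabla V\cdot G\nabla u)Ru\big)\le C\eta\|\nabla u\|\big(\|\nabla^2u\|+\eta\|\nabla u\|\big).$$
These three estimates and Young's inequality give a constant $C_1$ with
$$\|\nabla Pu\|^2+\tau\|\nabla^2Pu\|^2\le(1+C_1\eta^2)\|\nabla u\|^2+\tfrac\tau2\|\nabla^2u\|^2.\tag{11}$$

*Step 3: A Lyapunov functional.* Define
$$\mathcal L(u):=\mathrm{Var}_m(u)+\tau\|\nabla u\|^2+\frac{\tau}{2C_1\eta^2}\big(\|\nabla u\|^2+\tau\|\nabla^2u\|^2\big).$$
For small $\varepsilon$, (10) and (11) give $\mathcal L(Pu)\le\mathcal L(u)-c\mathcal D(u)$. Moreover, $\mathcal L(u)\le C\sigma^{-2}\mathcal D(u)$. Consequently,
$$\mathcal L(Pu)\le e^{-c\sigma^2}\mathcal L(u),\qquad c\sigma\,\mathcal D(u)^{1/2}\le\mathcal L(u)^{1/2}-\mathcal L(Pu)^{1/2}.$$
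By the second inequality, the bounds (9) for the iterates telescope. Thus $|m(P^ku)-m(u)|\le C\varepsilon\mathcal L(u)^{1/2}$ for all $k$.

*Step 4: Conclusion.* Let $\varphi$ be $\sigma$-Lipschitz with $|\varphi|\le1$, and put $u:=S\varphi$. Then $|\nabla u|+|\nabla^2u|\le C\sigma$, so $\mathcal L(u)\le C$. Both $SQ\varphi$ and $\varphi$ are uniformly within $C\sigma$ of $u$. By the Cauchy–Schwarz inequality,
$$|SP^ku(y)-m(P^ku)|^2\le\mathrm{Var}_m(P^ku)\int\frac{\phi(y-z)^2}{m(z)}\,dz\le\frac{Ce^{-c\sigma^2k}}{m(y)}.$$
Together with (3) and Step 3, this gives
$$|(GQ)^{k+1}\varphi(y)-m(\varphi)|\le C(\sigma+\varepsilon)+Cm(y)^{-1/2}e^{-c\sigma^2k}.$$
Replacing $m$ by $\sigma^d\mu(\sigma\,\cdot)$ costs a further $C\eta$. Undoing the scaling proves the claim. ∎

### A.4 Proofs for Section 3

*Proof of Theorem 1.* Put $\eta:=\omega(\sigma)$. Subdividing a segment gives $|f(x)-f(x')|\le(1+|x-x'|/\sigma)\eta$. Hence $[g]\le\alpha\eta$ and $\sigma\le2\eta/\omega(1)$. By (A2), (P1) and (P2), the density $\mu_\beta$ has a finite Poincaré constant.

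Take $V=V_1[g]$. By (8), the first condition of Proposition 7 holds with $\mu=\mu_\beta$. Lemma 5, applied with $V_2=V_3=0$, and Lemma 6 give $j=\operatorname{div}\Xi+\xi$ with $\|\Xi\|_\infty\le C\eta^2$ and $\|\xi\|_\infty\le C\eta^3$. So the second condition holds with $\varepsilon=C\eta^3/\sigma$, and Proposition 7 gives the claim. ∎

*Proof of Corollary 2.* By continuity, coercivity and uniqueness of the minimiser, there is $s>0$ with $f\ge f(x_*)+s$ on $\{|x-x_*|>\epsilon/2\}$. On a small ball around $x_*$ we have $f\le f(x_*)+s/2$. For $\beta\ge1$, it follows that
$$\mu_\beta(|x-x_*|>\epsilon/2)\le C'e^{-(\beta-1)s+\beta s/2},$$
with $C'$ independent of $\beta$. Choose $\beta_0\ge1$ so that this is at most $\delta/2$ for $\beta\ge\beta_0$. Now apply Theorem 1 to a $(2/\epsilon)$-Lipschitz cut-off function that vanishes for $|x-x_*|\le\epsilon/2$ and equals $1$ for $|x-x_*|\ge\epsilon$. ∎

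### A.5 The Cubic Term

In this subsection $d=1$, so every local form is the derivative of a potential. Using Lemma 5, we define successively
$$V_l':=-L\big(j_l-\mathcal KV_l'\big),\qquad l=2,3.$$
The right-hand side involves only the earlier potentials and is a smooth odd local form. With this choice $j_1=j_2=j_3=0$. By Lemma 6, we may fix the additive constant in $V_2$ so that
$$\|V_2\|_\infty\le C[g]^2,\qquad\text{and}\qquad\|j[g,V_1+V_2+V_3]\|_\infty\le C[g]^4\ \text{ for }[g]\le c.\tag{12}$$
We normalise $V_3(0)=0$. Unlike $V_2$, the potential $V_3$ can grow linearly for bounded $g$, and we now compute its mean slope.

For $t>0$, put $h:=t/(2N)$ and
$$\chi_1:=\frac{he^{h}}{1-e^{-h}},\qquad\chi_4:=\frac{4he^{4h}}{1-e^{-4h}},\qquad\Gamma:=\chi_1^2e^{2h}-\chi_1\chi_4e^{-4h}.$$
Define
$$\begin{aligned}\Psi(t)&:=e^{-t}\big(a/N+a^2(1-at)\chi_1\big),\\ \mathcal R(t)&:=-4N^2a^3\Gamma+a^2\big[Nt(2\chi_1+\chi_4)+\chi_4-\chi_1+at(\chi_1-4\chi_4)\big],\\ T(t)&:=\Psi(t)-\Psi(4t)+e^{-3t}\mathcal R(t).\end{aligned}$$

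**Lemma 8 (Two resonant frequencies).** *For $g(y)=b\sin(\zeta y)+b'\sin(2\zeta y)$ with $\zeta>0$, the mean of $V_3'[g]$ over a period is $-Nb^2b'\zeta\,T(\zeta^2)$.*

*Proof.* We write $\langle\cdot\rangle$ for the mean over a period.

*Step 1: Reduction to three averages.* Replace $g$ by $\lambda g$, and let $m=\exp(-\sum_l\lambda^lV_l)$. Expand
$$\rho:=Sm=1+\sum_l\lambda^l\rho_l,\qquad\mathbb ED=\sum_l\lambda^ld_l,\qquad\mathbb ED^2=\lambda^2e_2+\cdots$$
up to order three. The functions $\rho_1$, $\rho_2$ and $\rho_3+SV_3$ are periodic. With $\bar g:=G_1g$, we have $d_1=-a(G_ag)'$ and $\rho_1=-aL\bar g$.

The flux (6) vanishes up to order $\lambda^3$. We multiply it by $m$, expand $\phi$ in (5), and apply $S$. Up to that order, this gives
$$\mathcal K\rho'=G\big[\rho\,\mathbb ED-\tfrac12(\rho\,\mathbb ED^2)'+\tfrac16(\rho\,\mathbb ED^3)''\big].$$
The terms of order two, and the mean of the terms of order three, read
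$$\rho_2'=LG\big(d_2+\rho_1d_1-\tfrac12e_2'\big),\qquad-\tfrac1{2N}\langle V_3'\rangle=\langle d_3+\rho_1d_2+\rho_2d_1\rangle.$$
Since $LG$ is symmetric, the first identity yields
$$\langle\rho_2d_1\rangle=a\langle\rho_2'G_ag\rangle=-\big\langle\rho_1\big(d_2+\rho_1d_1-\tfrac12e_2'\big)\big\rangle.$$
The terms with $d_2$ cancel, and we are left with
$$-\tfrac1{2N}\langle V_3'\rangle=\langle d_3\rangle-\langle\rho_1^2d_1\rangle-\tfrac12\langle\rho_1'e_2\rangle.$$

*Step 2: Sample cumulants.* Let $\kappa_{il}$ be the joint cumulants of $(Z_1,g(y+Z_1))$. Let $\hat\kappa_{il}$ be those of the empirical law of the $N$ pairs $(Z_n,g(y+Z_n))$. By Section A.1, $Gd_3=-\frac16\mathbb E\hat\kappa_{13}$ and $Ge_2=\mathbb E\hat\kappa_{11}^2$. The classical formulas for sample cumulants (Fisher, 1930), which follow by expanding the sums, are
$$\begin{aligned}\mathbb E\hat\kappa_{13}&=a\Big(1-\frac6N+\frac6{N^2}\Big)\kappa_{13}-\frac{6a}N\kappa_{11}\kappa_{02},\\ \mathbb E\hat\kappa_{11}^2&=a\kappa_{11}^2+\frac aN\kappa_{20}\kappa_{02}+\frac{a^2}N\kappa_{22}.\end{aligned}$$
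An exponential tilt of a Gaussian is a shift, so $\kappa_{il}=\partial_y^i\kappa_{0l}$ for $l\ge1$. In particular $\langle\kappa_{13}\rangle=0$. With $v:=\kappa_{02}=G_1(g^2)-\bar g^2$, we obtain
$$-\frac{\langle V_3'\rangle}{2N}=\frac aN\langle\bar g'v\rangle+a^3\big\langle(G_ag)'(L\bar g)^2\big\rangle+\frac{a^2}2\Big\langle(LG_ag)'\Big((\bar g')^2+\frac{v+av''}N\Big)\Big\rangle.$$

*Step 3: Evaluation.* Each average has the form $\langle(\mathcal Ag)'\mathcal B(g,g)\rangle$. Here $\mathcal A$ is a linear Fourier multiplier and $\mathcal B$ is a symmetric bilinear one, both with real even symbols. For our $g$, such an average equals
$$\tfrac12b^2b'\zeta\,\big[\mathcal A(\zeta)\mathcal B(-\zeta,2\zeta)-\mathcal A(2\zeta)\mathcal B(\zeta,\zeta)\big].$$
With $t=\zeta^2$ and $q=e^{-t/2}$, the symbols are as follows.

| Prefactor | $\mathcal A(\zeta)$ | $\mathcal B(-\zeta,2\zeta)$ | $\mathcal A(2\zeta)$ | $\mathcal B(\zeta,\zeta)$ |
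|---|---|---|---|---|
| $a/N$ | $q$ | $q-q^5$ | $q^4$ | $q^4-q^2$ |
| $a^3$ | $qe^h$ | $4N^2\chi_1\chi_4e^{-5h}q^5$ | $q^4e^{4h}$ | $4N^2\chi_1^2e^{-2h}q^2$ |
| $a^2/2$ | $2N\chi_1q$ | $2tq^5+\frac{1-at}N(q-q^5)$ | $2N\chi_4q^4$ | $-tq^2+\frac{1-4at}N(q^4-q^2)$ |

In the weighted sum of the three brackets, the terms with $q^2$ give $\Psi(t)$. The terms with $q^8$ give $-\Psi(4t)$, and those with $q^6$ give $e^{-3t}\mathcal R(t)$. ∎

The function $T$ changes sign, but its sum over dyadic frequencies is positive.

**Lemma 9 (Positivity).** *We have $|T(t)|\le C\min\{t,t^{-1/2}\}$. For all $N\ge2$ and $\sigma>0$,*
$$\Theta_N(\sigma):=\sum_{n\in\mathbb Z}T(4^n\sigma^2)\ge a/7.$$

*Proof.* Lemma 8 with $b=b'=1$ gives $\zeta|T(\zeta^2)|\le C[g]^3\le C\min\{1,\zeta\}^3$, which is the first claim.

In the sum, the terms $\Psi(t)-\Psi(4t)$ telescope to $\Psi(0+)-\Psi(\infty)=a/N+a^2=a$.

To bound $\mathcal R$, we use $N\ge aN+a$, $\chi_4\ge\chi_1$ and $t=2Nh\le N^2h$. These give
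$$\begin{aligned}\mathcal R(t)&\ge-a^3\big[4N^2\Gamma-Nt(2\chi_1+\chi_4)+3t(\chi_4-\chi_1)\big]\\&\ge-a^3N^2\big[4\Gamma+h(\chi_4-7\chi_1)\big].\end{aligned}$$
With $w=e^h\ge1$, we have $\chi_1=hw^2/(w-1)$ and $\chi_4=4hw^8/(w^4-1)$. Substitution yields
$$24h^2w^4-4\Gamma-h(\chi_4-7\chi_1)=h^2w^2\,\frac{16w^5+8w^4-4w^3+3w^2-14w-7}{1+w+w^2+w^3}.$$
The numerator is at least $20w^3+3w^2-14w-7>0$. Hence $\mathcal R(t)\ge-6a^3t^2e^{2t/N}$. Since $3-2/N\ge3a$, we conclude that
$$e^{-3t}\mathcal R(t)\ge-\tfrac{2a}3\,(3at)^2e^{-3at}.$$

The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its integral plus its maximum. Thus, for every $s>0$,
$$\sum_{n\in\mathbb Z}(4^ns)^2e^{-4^ns}\le\frac1{\ln4}+\frac4{e^2}<1.27.$$
Therefore $\Theta_N\ge a(1-\frac23\cdot1.27)>a/7$. ∎

Now let $w_\sigma(y):=\alpha W(\sigma y)=\sum_{n\ge1}b_n\sin(\zeta_ny)$, where $b_n=\alpha An^\gamma2^{-n/3}$ and $\zeta_n=2^n\sigma$. For $\sigma\le\frac12$, splitting the sum at $n=\ell_\sigma$ gives
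$$[w_\sigma]\le2\sum_{n\ge1}b_n\min\{1,\zeta_n\}\le C\eta,\qquad\eta:=\sigma^{1/3}\ell_\sigma^\gamma.\tag{13}$$

**Lemma 10 (The anomalous potential).** *Let $g_1(y):=-w_\sigma(|y|)$. There are numbers $\Lambda_\sigma$ satisfying (2) such that*
$$\sup_y\big|V_3[g_1](y)-\sigma\Lambda_\sigma|y|\big|\le C\eta^2.$$

*Proof.* Insert the Fourier series of $w_\sigma$ into the local form $V_3'$. The result is an absolutely convergent sum of exponentials, indexed by triples of frequencies from $\{\pm\zeta_n\}$. The coefficient of a triple with indices $n_1,n_2,n_3$ is at most $C\prod_ib_{n_i}\min\{1,\zeta_{n_i}\}$ in modulus.

*Non-resonant triples.* If the three frequencies have a nonzero sum, that sum is an integer multiple of the smallest $\zeta_{n_i}$. By (13), the primitives of all these terms together are bounded by $C\eta^2\sum_nb_n\le C\eta^2$.

*Resonant triples.* The triples with zero sum are the permutations of $\pm(\zeta_n,\zeta_n,-\zeta_{n+1})$. For each $n$, their total contribution is the mean computed in Lemma 8. Therefore $V_3[w_\sigma](y)=-\sigma\Lambda_\sigma y+O(\eta^2)$, uniformly in $y$, where
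$$\Lambda_\sigma:=\frac N\sigma\sum_{n\ge1}b_n^2b_{n+1}\zeta_nT(\zeta_n^2)=2^{-1/3}N(\alpha A)^3\sum_{n\ge1}n^{2\gamma}(n+1)^\gamma\,T(4^n\sigma^2).$$
By Lemma 9, $|T(4^n\sigma^2)|\le C2^{-|n-\ell_\sigma|}$, and (2) follows.

*Reflection.* The function $g_1$ equals $-w_\sigma$ on $[0,\infty)$ and $w_\sigma$ on $(-\infty,0]$. The measure defining $V_3'$ has finite moments of all orders. Hence shifts larger than $|y|$ contribute at most $C\eta^3(1+|y|)^{-2}$ to its value at $y$. Since $V_3'$ is cubic,
$$V_3'[g_1](y)=-\operatorname{sign}(y)\,V_3'[w_\sigma](y)+O\big(\eta^3(1+|y|)^{-2}\big).$$
Integrating from $0$ to $y$ proves the claim. ∎

### A.6 Proofs for Section 4

*Proof of Theorem 3.* Let $\eta$ be as in (13). Write $g(y)=g_0(y)+g_1(y_1)$, where $g_0(y):=\alpha|\sigma y-x_*|$ satisfies $[g_0]\le\alpha\sigma$. Define
$$V(y):=V_1[g_0](y)+(V_1+V_2+V_3)[g_1](y_1),$$
using the one-dimensional potentials in the second term. Then $[g]+\|\nabla V\|_\infty\le C\eta$. By (8), (12) and Lemma 10,
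$$\big|V(y)-\beta f(\sigma y)-\Lambda_\sigma|\sigma y_1|\big|\le C\eta.$$

Consider a pair $(g,V)$ that depends only on $y_1$. Integrating out the other coordinates in (6) shows that the first component of its flux is the one-dimensional flux. The other components vanish by symmetry. By (12), the pair formed by $g_1$ and its potential therefore has flux $O(\eta^4)$. The pair $(g_0,V_1[g_0])$ has flux $O(\sigma^2)$. Part 2 of Lemma 5 now gives
$$\|j[g,V]\|_\infty\le C(\eta^4+\sigma\eta).$$

By Lemma 9, $\Lambda_\sigma>0$ for small $\sigma$. The density $\mu_{\beta,\Lambda}$ is a bounded perturbation, in the sense of (P2), of the log-concave density proportional to $e^{-\beta|x|-\Lambda|x_1|}$. The second moment of the latter is bounded uniformly in $\Lambda\ge0$, as one sees by comparing $|x|$ with $\sum_i|x_i|$ and factorising the integrals. By (P1) and (P2), the Poincaré constants of $\mu_{\beta,\Lambda}$ are uniformly bounded.

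Proposition 7 thus applies with $\Xi=0$ and $\varepsilon=C(\eta^4/\sigma+\eta)\le C\sigma^{1/3}\ell_\sigma^{4\gamma}$. The statements about $\Lambda_\sigma$ and $\Theta_N$ follow from Lemmas 9 and 10. ∎

*Proof of Corollary 4.* Fix $\beta_1>0$. We bound the normalising constant of $\mu_{\beta,\Lambda}$ from below by integrating over $\{|x|\le\epsilon/4\}$. For $\beta\ge\beta_1$ and $\Lambda\ge0$, this gives
$$\mu_{\beta,\Lambda}(|x_1|>\epsilon/2)\le C'e^{C'\beta-\Lambda\epsilon/4},$$
where $C'$ depends only on $f$, $\epsilon$ and $\beta_1$.

By Theorem 3, $\Lambda_\sigma\ge\frac1{10}(N-1)(\alpha A)^3\ell_\sigma^{3\gamma}$ for small $\sigma$. If $\gamma>0$, the bound above tends to zero as $\sigma\to0$. If $\gamma=0$, its upper limit as $\sigma\to0$ tends to zero as $\alpha\to\infty$. Both claims follow by applying Theorem 3 to a Lipschitz cut-off function.

Finally, for $H>1/3$ the hypothesis $\omega(t)=O(t^H)$ implies that of Corollary 2. For $H\le1/3$, it is satisfied by (1) with $\gamma=0$. Part 1 with $\epsilon<\min\{1,x_{*,1}/2\}$ shows that the conclusion of Corollary 2 fails for this objective. ∎
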